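# Strong convergence for inclusion and fixed point problems with Lipschitz demimetric mappings beyond ξ = 1

Claude

*Autonomous unpublished manuscript*

**Abstract:** Anjali, Mehra, Chugh, Haque and Mlaiki proved strong convergence of an inertial viscosity algorithm for a monotone inclusion and finitely many ξ-demimetric mappings with $\xi<1$. Keeping demiclosedness, we extend their theorem to $1\le\xi<1+2/\mu$ for mappings $S$ such that $I-S$ is Lipschitz and μ-hypomonotone, and to a corresponding class of nonmonotone inclusions. The extension uses an explicit inner routine. At $\xi=1+2/\mu$, an infinite-dimensional example defeats every method based on linear combinations. For one mapping with $I-S$ $L$-Lipschitz and $\rho=(\xi-1)/2\in[0,1/L)$, the algorithm reaches a small residual ε from initial distance $D$ in $O\big(L^2D^2/((1-\rho L)\varepsilon^2)\big)$ evaluations. We prove a matching lower bound for all deterministic algorithms in infinite dimensions.

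**Keywords:** demimetric mapping; inclusion problem; weak Minty condition; strong convergence; evaluation complexity

**Mathematics Subject Classification:** 47H05, 47H10, 47J25, 65K15, 65Y20

## 1. Introduction

Let $H$ be a real Hilbert space, let $A,S_0,\dots,S_{N-1}:H\to H$, and let $B:H\to2^H$ be maximal monotone. We consider the problem

$$\text{find }\ \zeta\in\Omega:=(A+B)^{-1}(0)\cap\bigcap_{i=0}^{N-1}Fix(S_i).\tag{1.1}$$

For cocoercive $A$, the classical tool is forward-backward splitting. Lorenz and Pock [1] combined it with inertia and a preconditioner $M$, using $J=(I+\lambda M^{-1}B)^{-1}(I-\lambda M^{-1}A)$. Anjali et al. [2] added a viscosity step in the sense of Moudafi [3] and a fixed point step:

$$\begin{cases}\varphi_n=\zeta_n+\epsilon_n(\zeta_n-\zeta_{n-1}),\\ \upsilon_n=(1-\alpha_n)\varphi_n+\alpha_nJ\varphi_n,\\ \kappa_n=J((1-\beta_n)\upsilon_n+\beta_nJ\upsilon_n),\\ \zeta_{n+1}=\gamma_nh(\zeta_n)+(1-\gamma_n-\delta_n)J\kappa_n+\dfrac{\delta_n}{N}\displaystyle\sum_{i=0}^{N-1}\big((1-q_n)\kappa_n+q_nT_i\kappa_n\big).\end{cases}\tag{1.2}$$

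Here $h$ is a contraction and, in [2], $T_i=S_i$. Their Theorem 3.1 gives strong convergence when each $I-S_i$ is demiclosed at the origin and each $S=S_i$ is demimetric [4] in the $M$-norm, that is,

$$\langle x-z,x-Sx\rangle_M\ge\frac{1-\xi}{2}\|x-Sx\|_M^2\qquad(x\in H,\ z\in Fix(S)),\tag{1.3}$$

with $\xi<1$. This restriction makes small relaxations of $S$ quasi-nonexpansive. The case $\xi=1$ includes the Lipschitz pseudocontractions treated by Ishikawa [5].

For $\xi>1$, inequality (1.3) is the weak Minty condition on $I-S$ with $\rho=(\xi-1)/2$. For a single $L$-Lipschitz operator, Diakonikolas et al. [6] treated $\rho<1/(8L)$. Pethick et al. [7] and Böhm [8] reached $\rho<1/(2L)$. Alacaoglu et al. [9] reached $\rho<1/L$, with an evaluation bound of order $(1-\rho L)^{-3}\varepsilon^{-2}$ up to logarithms, and Pethick et al. [10] removed the logarithm in ε. These last two methods approximate a resolvent with a step in $(\rho,1/L)$; see [11, 12] for the underlying theory. Even if such resolvents are exact and cost one evaluation each, the usual estimate has order $(1-\rho L)^{-2}\varepsilon^{-2}$.

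This paper makes the following contributions.

- We prove strong convergence of (1.2), with suitable $T_i$, for $1\le\xi<1+2/\mu$ when $I-S_i$ is Lipschitz, μ-hypomonotone and demiclosed at the origin. The inclusion may be nonmonotone in the same way. The setting of [2] remains a special case.
- We show that this range is exact for methods based on linear combinations in infinite dimensions.
- For one mapping and $\mu=L$, we determine the deterministic complexity in infinite dimensions up to absolute constants. Its order is $(1-\rho L)^{-1}\varepsilon^{-2}$, and the strongly convergent algorithm attains it. To our knowledge, this dependence on $1-\rho L$ is new in both bounds.

Our inner recursion is an optimistic gradient, or forward-reflected-backward, iteration with two step sizes [8, 13]. Projection onto a separating half-space comes from Solodov and Svaiter [14]. The new ingredient is Lemma 3.1. It shows that an *accumulated* half-space lies at a distance comparable to the residual, uniformly up to the threshold when $\mu=L$. The lower bound uses the polynomial and resisting oracle techniques of Nemirovsky [15] and the idea of a chain from Carmon et al. [16].

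## 2. Preliminaries

Let $M$ be bounded, self-adjoint and positive, with bounded inverse. From now on, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $M$-inner product and the $M$-norm, and we write $A,B$ for $M^{-1}A,M^{-1}B$. This preserves Ω and the maximal monotonicity of $B$. It turns the $M$-cocoercivity of [2] into cocoercivity as defined below. Put $J_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$.

**Definition 2.1.** An operator $A:H\to H$ is *cocoercive* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$ for all $x,y$. It is *μ-hypomonotone* if $\langle Ax-Ay,x-y\rangle\ge-\mu\|x-y\|^2$ for all $x,y$. An operator $R:H\to 2^H$ is *demiclosed at the origin* if $x_n\rightharpoonup x$, $g_n\in Rx_n$ and $g_n\to0$ imply $0\in Rx$.

An $L$-Lipschitz operator is $L$-hypomonotone, so we always take $0<\mu\le L$.

**Definition 2.2.** For any $\xi\in\mathbb R$, a mapping $S$ is *ξ-demimetric* if $Fix(S)\ne\emptyset$ and (1.3) holds. For $\rho\ge0$, put

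$$Z_\rho(R)=\{z:\langle g,y-z\rangle\ge-\rho\|g\|^2\text{ whenever }g\in Ry\}.$$

We call $R$ *ρ-weakly Minty* if $\emptyset\ne R^{-1}(0)\subset Z_\rho(R)$.

**Lemma 2.1.** [17] *Let $B$ be maximal monotone.*

*(i) For $\sigma>0$, $(\sigma I+B)^{-1}$ is defined on $H$ and is $1/\sigma$-Lipschitz.*

*(ii) If $A:H\to H$ is monotone and continuous, then $A+B$ is maximal monotone and demiclosed at the origin.*

*(iii) If $A$ is cocoercive and $0<\lambda<2$, then $Fix(J_\lambda)=(A+B)^{-1}(0)$, $I-J_\lambda$ is demiclosed at the origin, and*

$$\|J_\lambda x-z\|^2\le\|x-z\|^2-(1-\lambda/2)\|x-J_\lambda x\|^2\qquad(z\in Fix(J_\lambda)).$$

**Lemma 2.2.** [2, 4] *If $S$ is ξ-demimetric with $\xi<1$, then $Fix(S)$ is closed and convex, and $(1-q)I+qS$ is quasi-nonexpansive for $0<q\le1-\xi$.*

**Lemma 2.3.** [18] *Let $s_n,c_n\ge0$, $p_n\in[0,1]$ and $s_{n+1}\le(1-p_n)s_n+p_nt_n+c_n$. If $\sum p_n=\infty$, $\limsup t_n\le0$ and $\sum c_n<\infty$, then $s_n\to0$.*

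**Lemma 2.4.** [19, Chapter 5] *Let $\Gamma\subset\mathbb C$ be a closed circular arc of radius $R$ and angle $\alpha\in(0,2\pi)$, with equilibrium probability measure $m_\Gamma$. Its capacity is $R\sin(\alpha/4)$. The Green function*

$$\mathfrak g(\omega)=\int\log|\omega-t|\,dm_\Gamma(t)-\log\big(R\sin(\alpha/4)\big)$$

*is positive and harmonic off Γ, and $|p(\omega)|\le e^{n\mathfrak g(\omega)}\max_\Gamma|p|$ there for every polynomial $p$ of degree at most $n$.*

## 3. Main result

We first define the inner routine. Let $A$ be $L$-Lipschitz and μ-hypomonotone, let $B$ be maximal monotone, and suppose that $\rho\mu<1$ and $Z_\rho(A+B)\neq\emptyset$. Put

$$\tau=\frac{1-\rho\mu}{2},\qquad\lambda=\frac{1-\tau}{\mu},\qquad\sigma=1+\frac{L^2/\mu^2-1}{\tau},\qquad\tilde A=\lambda A-(\sigma-1)I,$$

$$\theta=10^{-3}\sigma^{-2},\qquad\eta=\theta^2\tau,\qquad m=2\lceil1/\eta\rceil.$$

If $\mu=L$, then $\sigma=1$, θ is an absolute constant and $m=O((1-\rho L)^{-1})$. In general, $\rho\le(1-\tau)\lambda$. Expanding the square gives

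$$\|\tilde Ax-\tilde Ay\|^2\le\big((\sigma-\tau)^2+\lambda^2(L^2-\mu^2)\big)\|x-y\|^2\le(\sigma^2-\sigma\tau)\|x-y\|^2.\tag{3.1}$$

**Algorithm 3.1.** Given $x\in H$, set $x_0=y_{-1}=x$. For $j=0,\dots,m-1$, compute

$$\begin{cases}y_j=(\sigma I+\lambda B)^{-1}(x_j-\tilde Ay_{j-1}),\\ g_j=x_j-y_j+\tilde Ay_j-\tilde Ay_{j-1},\\ x_{j+1}=x_j-\eta g_j.\end{cases}$$

For $1\le k\le m$, let

$$C_k=\Big\{z:\sum_{j<k}\langle g_j,\,y_j+(1-\tau)g_j-z\rangle\ge0\Big\}.$$

Return $T_{A,B}x=P_{C_k}x$, where $k$ is the first index maximizing $\operatorname{dist}(x,C_k)$.

Since $g_j\in\lambda(A+B)y_j$ and $\rho/\lambda\le1-\tau$, each $C_k$ contains $Z_\rho(A+B)$. It is therefore a half-space or all of $H$, and the projection is explicit. The routine uses $m+1$ values of $A$ and $m$ resolvents of $B$.

Our assumptions on (1.1) are that $\Omega\ne\emptyset$, that $h$ is a contraction with constant $\nu\in[0,1)$, and the following.

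**(H1)** $B$ is maximal monotone, and one of these holds:

- (a) $A$ is cocoercive. Put $J=J_\lambda$ for some $\lambda\in(0,2)$.
- (b) $A$ is Lipschitz and μ-hypomonotone, $A+B$ is ρ-weakly Minty and demiclosed at the origin, and $\rho\mu<1$. Put $J=T_{A,B}$.

**(H2)** Each $S_i$ is $\xi_i$-demimetric, $I-S_i$ is demiclosed at the origin, and one of these holds:

- (a) $\xi_i<1$. Put $T_i=S_i$.
- (b) $I-S_i$ is Lipschitz and $\mu_i$-hypomonotone, and $1\le\xi_i<1+2/\mu_i$. Put $T_i=T_{I-S_i,0}$, with $\rho=(\xi_i-1)/2$.

**Algorithm 3.2.** Choose $\zeta_0,\zeta_1\in H$ and apply (1.2) with these $J$ and $T_i$.

Case (H1)(b) includes every monotone Lipschitz $A$. If $S_i$ is ℓ-Lipschitz with $\ell>1$, we may take $\mu_i=\ell-1$, and the range becomes $\xi_i<(\ell+1)/(\ell-1)$.

**Example 3.1.** On $\mathbb R^3$, let $S(a,b,c)=(2a-b,\,a+2b,\,-9c)$. This mapping is 2-demimetric, and no relaxation $(1-q)I+qS$ with $q\ne0$ is quasi-nonexpansive. For $I-S$ we have $\rho=1/2$, $\mu=1$ and $L=10$. Thus (H2)(b) holds, although $\rho L=5$.

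**Lemma 3.1.** *In the setting of Algorithm 3.1, let $T=T_{A,B}$ and $\hat x=(I+\frac\lambda2(A+B))^{-1}x$. Then*

$$\langle x-z,x-Tx\rangle\ge\|x-Tx\|^2\qquad(z\in Z_\rho(A+B)),\tag{3.2}$$

$$\|x-Tx\|\ge\theta\|x-\hat x\|.\tag{3.3}$$

*Proof.* By Lemma 2.1, $I+\lambda(A+B)$ is maximal monotone, so $\hat x$ is well defined. Inequality (3.2) is the projection inequality for $C_k$.

Suppose that (3.3) fails. After translation and scaling, $x=0$, $\|\hat x\|=1$ and $\operatorname{dist}(0,C_k)\le\theta$ for $1\le k\le m$. Run the recursion for one further step, and put

$$p_j=x_j-y_j,\qquad e_j=\tilde Ay_j-\tilde Ay_{j-1},\qquad w_j=y_j+g_j,\qquad\Delta_j=y_{j+1}-y_j.$$

Then $g_j=p_j+e_j$ and $w_j=x_j+e_j$. Also put

$$Q_k=\eta\tau\sum_{j<k}\|g_j\|^2,\qquad Y_k=2\theta^2+\sum_{j<k}\big(\|e_j+\eta g_j\|^2-\|e_j\|^2\big).$$

We shall show that $Q_k$ grows impossibly fast. Throughout, $0\le k\le m$.

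*Step 1. The half-spaces.* Since $\eta\sum_{j<k}g_j=-x_k$ and $C_k$ contains a point of norm at most θ,

$$Q_k-\eta\sum_{j<k}\langle g_j,w_j\rangle\le\theta\|x_k\|.\tag{3.4}$$

Summing $\|x_{j+1}\|^2-\|x_j\|^2$ gives

$$\|x_k\|^2=-2\eta\sum_{j<k}\langle g_j,w_j\rangle+Y_k-2\theta^2.$$

With $2\theta\|x_k\|\le\frac12\|x_k\|^2+2\theta^2$, we obtain

$$\tfrac12\|x_k\|^2+2Q_k\le Y_k.\tag{3.5}$$

*Step 2. The errors $e_j$.* Compare $\hat x=(\sigma I+\lambda B)^{-1}(-\hat x-\tilde A\hat x)$ with $y_0=(\sigma I+\lambda B)^{-1}(-\tilde A0)$. This gives $\|y_0-\hat x\|\le(1+\sigma)/\sigma\le2$, so $\|e_0\|\le3\sigma$.

The vectors $x_j-\tilde Ay_{j-1}-\sigma y_j$ belong to $\lambda By_j$. Their successive differences $d_j$ therefore satisfy

$$\sigma\Delta_j+d_j=-(e_j+\eta g_j),\qquad\langle\Delta_j,d_j\rangle\ge0.\tag{3.6}$$

By (3.1),

$$\|e_j+\eta g_j\|^2\ge\sigma^2\|\Delta_j\|^2+\|d_j\|^2\ge(1+\tau/\sigma)\|e_{j+1}\|^2+\|d_j\|^2.\tag{3.7}$$

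Summing, and using $\tau/\sigma\le1/2$, we get

$$\|e_k\|^2+\frac\tau\sigma\sum_{j\le k}\|e_j\|^2+\sum_{j<k}\|d_j\|^2\le Y_k+14\sigma^2.\tag{3.8}$$

In particular, $U_k=\sum_{j\le k}\|e_j\|^2$ satisfies $(1+\tau/\sigma)U_k\le U_{k-1}+Y_k+14\sigma^2$, with $U_{-1}=0$. Since $Y_j\ge0$, induction yields

$$U_k\le\frac{14\sigma^3}{\tau}+\sum_{j\le k}Y_j.\tag{3.9}$$

*Step 3. An upper bound for $Y_k$.* From $p_{j+1}-p_j=-\eta g_j-\Delta_j$ and (3.6),

$$e_j=\sigma(p_{j+1}-p_j)+(\sigma-1)\eta g_j-d_j.$$

Insert this in the last term of $\langle g_j,e_j\rangle=\|e_j\|^2+\langle p_j,e_j\rangle$. Young's inequality gives

$$\begin{aligned}2\eta\langle g_j,e_j\rangle+\eta^2\|g_j\|^2\le{}&\sigma\eta(\|p_{j+1}\|^2-\|p_j\|^2)+\theta\|d_j\|^2\\&+2\eta\|e_j\|^2+\sigma\eta^2\|g_j\|^2+(\sigma+\theta^{-1})\eta^2\|p_j\|^2.\end{aligned}$$

We have $\|p_j\|^2\le2\|g_j\|^2+2\|e_j\|^2$, $\eta^2/\theta=\theta\tau\eta$ and $\sigma\theta\le10^{-3}$. Hence the second line is at most $3\eta\|e_j\|^2+4\theta\tau\eta\|g_j\|^2$.

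Sum over $j<k$, and note that $3\eta\le\theta\tau/\sigma$ and $2\sigma\eta\le\theta$. By (3.8),

$$Y_k\le2\theta^2+2\sigma\eta\|g_k\|^2+\theta(Y_k+14\sigma^2)+4\theta Q_k.$$

By (3.5), $4\theta Q_k\le2\theta Y_k$. Since $\sigma^2\theta=10^{-3}$, it follows that

$$Y_k\le3\sigma\eta\|g_k\|^2+0.02.\tag{3.10}$$

*Step 4. Comparison with $\hat x$.* Both $(y_j,w_j)$ and $(\hat x,-\hat x)$ lie in the graph of the monotone operator $I+\lambda(A+B)$. Thus $\langle w_j+\hat x,w_j-g_j-\hat x\rangle\ge0$, that is,

$$-\langle g_j,w_j\rangle\ge1-\|w_j\|^2+\langle g_j,\hat x\rangle.$$

Substitution in (3.4) gives

$$Q_k+\eta k\le(1+\theta)\|x_k\|+\eta\sum_{j<k}\|w_j\|^2.$$

By (3.5), (3.9) and (3.10),

$$\eta\sum_{j<k}\|w_j\|^2\le6\eta\sum_{j<k}Y_j+28\sigma^3\theta^2\le0.01\,Q_k+0.12\,\eta k+0.01.$$

If $\eta k\ge1$, we conclude that $0.87(1+Q_k)\le1.001\|x_k\|$. Using (3.5) and (3.10) again,

$$(1+Q_k)^2\le3Y_k\le9\sigma\eta\|g_k\|^2+0.06.$$

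Therefore

$$Q_{k+1}-Q_k\ge\frac{\tau}{10\sigma}(1+Q_k)^2\qquad(1/\eta\le k\le m).\tag{3.11}$$

*Step 5. The contradiction.* Let $k\ge1$. By (3.7), both $\|\Delta_{k-1}\|$ and $\|e_k\|$ are at most $\|e_{k-1}\|+\eta\|g_{k-1}\|$. Since

$$g_k=(1-\eta)g_{k-1}-e_{k-1}-\Delta_{k-1}+e_k,$$

we get $\|g_k\|\le2\|g_{k-1}\|+3\|e_{k-1}\|$. Also, (3.8) and (3.10) give $\|e_{k-1}\|^2\le\|g_{k-1}\|^2+15\sigma^2$. Consequently $\eta\tau\|g_k\|^2\le26Q_k+1$, and so $1+Q_{k+1}\le27(1+Q_k)$. With (3.11), this yields

$$\frac1{1+Q_k}-\frac1{1+Q_{k+1}}\ge\frac{\tau}{270\sigma}\ge\eta\qquad(1/\eta\le k\le m).$$

There are more than $1/\eta$ such indices, while the left sides sum to at most 1. This is a contradiction. ∎

**Lemma 3.2.** *In the same setting,*

$$\lambda^{-1}\|x-J_\lambda x\|\le5L\theta^{-1}\|x-Tx\|.\tag{3.12}$$

*The left side equals $\|Ax\|$ when $B=0$. If $A+B$ is ρ-weakly Minty and demiclosed at the origin, then $T$ is $(-1)$-demimetric, $Fix(T)=(A+B)^{-1}(0)$, and $I-T$ is demiclosed at the origin.*

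*Proof.* Since $\hat x=(I+\lambda B)^{-1}(2x-\hat x-\lambda A\hat x)$, we have $\|\hat x-J_\lambda x\|\le(1+\lambda L)\|x-\hat x\|$. Now (3.12) follows from (3.3) and $1/\lambda\le2L$.

Taking $x=z$ in (3.2) shows that $Z_\rho(A+B)\subset Fix(T)$, and (3.3) shows that $Fix(T)\subset(A+B)^{-1}(0)$. Under the weak Minty assumption, these three sets coincide. Then (3.2) is (1.3) with $\xi=-1$.

Finally, suppose that $v_n\rightharpoonup v$ and $v_n-Tv_n\to0$. By (3.3), $v_n-\hat v_n\to0$. Since $\frac2\lambda(v_n-\hat v_n)\in(A+B)\hat v_n$, demiclosedness gives $0\in(A+B)v$. ∎

Thus all the $T_i$ in Algorithm 3.2 are $\xi^*$-demimetric for a common $\xi^*<1$.

**Theorem 3.1.** *Let $\Omega\ne\emptyset$, let $h$ be a ν-contraction, and assume (H1) and (H2). Suppose that $\alpha_n,\beta_n\in[0,1]$ and, for some $a>0$:*

*(i) $\gamma_n>0$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$;*

*(ii) $a\le\delta_n\le1-\gamma_n-a$ and $a\le q_n\le1-\xi^*$;*

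*(iii) $\sum b_n<\infty$, where $b_n=|\epsilon_n|\,\|\zeta_n-\zeta_{n-1}\|$.*

*Then the sequence $\{\zeta_n\}$ of Algorithm 3.2 converges strongly to the unique point $\zeta^*=P_\Omega h(\zeta^*)$.*

*If also $\gamma_n\le1/n$ for all $n$, then*

$$\min_{n\le j\le2n}\Big(\|\kappa_j-J\kappa_j\|+\sum_i\|\kappa_j-T_i\kappa_j\|\Big)\le\frac{CD}{\sqrt n},\tag{3.13}$$

*where*

$$D=\max\Big\{\|\zeta_1-\zeta^*\|,\frac{\|h(\zeta^*)-\zeta^*\|}{1-\nu}\Big\}+\sum_nb_n.$$

*The constant $C$ depends only on $a$, $N$ and, in case (H1)(a), λ.*

*Proof.* By Lemmas 2.1, 2.2 and 3.2, the set $\Omega=Fix(J)\cap\bigcap_iFix(T_i)$ is closed and convex, and $I-J$ and all $I-T_i$ are demiclosed at the origin. The contraction $P_\Omega h$ has a unique fixed point $z=\zeta^*$. Put

$$s_n=\|\zeta_n-z\|^2,\qquad r_n=\|\kappa_n-J\kappa_n\|+\sum_i\|\kappa_n-T_i\kappa_n\|.$$

With $c_0=1-\lambda/2$ in case (H1)(a) and $c_0=1$ in case (H1)(b),

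$$\|Jx-z\|^2\le\|x-z\|^2-c_0\|x-Jx\|^2.$$

In particular, $\|\kappa_n-z\|\le\|\varphi_n-z\|$. By Lemma 2.2, the points $v_{i,n}=(1-q_n)\kappa_n+q_nT_i\kappa_n$ satisfy $\|v_{i,n}-z\|\le\|\kappa_n-z\|$.

Write $\zeta_{n+1}=\gamma_nh(\zeta_n)+(1-\gamma_n)u_n$, where

$$u_n=(1-t_n)J\kappa_n+\frac{t_n}N\sum_iv_{i,n},\qquad t_n=\frac{\delta_n}{1-\gamma_n}\in[a,1-a].$$

The identity for the squared norm of a convex combination gives

$$\|u_n-z\|^2\le\|\kappa_n-z\|^2-ac_0\|\kappa_n-J\kappa_n\|^2-\frac{a^2}N\sum_i\|J\kappa_n-v_{i,n}\|^2.$$

Moreover, $a\|\kappa_n-T_i\kappa_n\|\le\|\kappa_n-J\kappa_n\|+\|J\kappa_n-v_{i,n}\|$. Hence there is $c=c(a,N,c_0)>0$ such that

$$\|u_n-z\|^2\le\|\varphi_n-z\|^2-cr_n^2.\tag{3.14}$$

It follows that

$$\|\zeta_{n+1}-z\|\le(1-(1-\nu)\gamma_n)\|\zeta_n-z\|+\gamma_n\|h(z)-z\|+b_n.$$

By induction, $\|\zeta_n-z\|\le D-\sum_{j\ge n}b_j$. Thus $\|\varphi_n-z\|\le D$ and $\|\varphi_n-z\|^2\le s_n+2Db_n$.

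Apply $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $x+y=\zeta_{n+1}-z$ and $y=\gamma_n(h(z)-z)$. By convexity and (3.14),

$$s_{n+1}\le(1-(1-\nu)\gamma_n)s_n+\gamma_n\omega_n+2Db_n,\tag{3.15}$$

where

$$\omega_n=2\langle h(z)-z,\zeta_{n+1}-z\rangle-\frac{ac\,r_n^2}{\gamma_n}.$$

Suppose that $\omega_n\ge\omega>0$ along a subsequence. Along it, $r_n^2=O(\gamma_n)\to0$, and therefore $\zeta_{n+1}-\kappa_n\to0$. A further subsequence of $\kappa_n$ converges weakly to some $\bar\zeta$, which lies in Ω by demiclosedness. Then

$$\omega\le2\langle h(z)-z,\bar\zeta-z\rangle\le0,$$

a contradiction. So $\limsup\omega_n\le0$, and Lemma 2.3 gives $s_n\to0$.

Finally, (3.15) implies $ac\,r_j^2\le s_j-s_{j+1}+2D^2\gamma_j+2Db_j$. If $\gamma_j\le1/j$, summation gives $ac\sum_{j=n}^{2n}r_j^2\le7D^2$. This proves (3.13). ∎

**Remark 3.1.** When all operators fall under case (a), we recover [2, Theorem 3.1], whose assumptions imply our bounds on $\delta_n$ from some index on. We have made the requirements on $q_n$, ν and $M^{-1}$ explicit. The proof in [2] uses $b_n/\gamma_n\to0$, which does not follow from $\sum b_n<\infty$. The proof above does not need it.

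**Remark 3.2.** For a single inclusion, the complexity bound needs only one point $z\in Z_\rho(A+B)$, as in [9], and no demiclosedness. Take $\mu=L$ with $\rho L<1$, and iterate $v_{n+1}=T_{A,B}v_n$. By (3.2), $\sum\|v_n-v_{n+1}\|^2\le D^2$, where $D=\|v_0-z\|$. By (3.12), for $\varepsilon\le LD$ we reach $\lambda^{-1}\|v_n-J_\lambda v_n\|\le\varepsilon$ within $O\big(L^2D^2/((1-\rho L)\varepsilon^2)\big)$ forward and backward steps.

## 4. Examples and lower bounds

We first show that the inequality $\xi_i<1+2/\mu_i$ cannot be relaxed.

**Example 4.1.** Let $W\mathbf e_j=\mathbf e_{j+1}$ be the shift on $\ell^2(\mathbb Z)$. Fix $\mu>0$ and put

$$Sx=\mathbf e_0+(1+\mu)W(x-\mathbf e_0).$$

Then $S$ is $(1+\mu)$-Lipschitz, and $I-S$ is μ-hypomonotone and weakly continuous. Since $\|x-Sx\|\ge\mu\|x-\mathbf e_0\|$, we have $Fix(S)=\{\mathbf e_0\}$ and

$$\langle x-\mathbf e_0,x-Sx\rangle\ge-\mu\|x-\mathbf e_0\|^2\ge-\mu^{-1}\|x-Sx\|^2.$$

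So $S$ is $(1+2/\mu)$-demimetric. The closed subspace

$$\Big\{x:\ x_j=0\text{ for }j<0,\quad\sum_{j\ge0}(1+\mu)^{-j}x_j=0\Big\}$$

is invariant under $S$ and does not contain $\mathbf e_0$. Consider any method that starts at 0 and forms linear combinations of earlier points and their images under $S$. It stays in this subspace, so it cannot converge to $\mathbf e_0$, even weakly. Algorithm 3.2 with $A=B=h=0$ is of this form.

The next lemma provides the linear building block for our lower bound.

**Lemma 4.1.** *Let $0<\chi\le1$ and $l=\lfloor1/(8\chi)\rfloor$. There are a finite-dimensional real Hilbert space $X$, an invertible linear operator $G$ on $X$, and $u,u^*\in X$ such that, with $|v|_*=\|v+Gv\|$, the following hold for all $v\in X$:*

*(i) $\|Gv\|^2=\|v\|^2-\frac13|v|_*^2$ and $|v|_*\le3\|Gv\|$;*

*(ii) $\langle Gv,v\rangle+(1-\chi)\|Gv\|^2\ge\frac16|v|_*^2$;*

*(iii) $|\langle v,u\rangle|$, $|\langle Gv,u\rangle|$ and $|\langle v,u^*\rangle|$ are at most $15|v|_*$;*

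*(iv) $\langle u,u^*\rangle=1$ and $\langle G^ju,u^*\rangle=0$ for $1\le j\le l$.*

*Proof.* On the circle $\omega=-\frac14-\frac34e^{i\phi}$, put $s(\omega)=|1+\omega|^2=\frac94\sin^2(\phi/2)$. Then

$$|\omega|^2=1-s/3\ge1/4,\qquad\operatorname{Re}\omega+|\omega|^2=s/3.\tag{4.1}$$

Let Γ be the arc on which $s\ge6\chi|\omega|^2$. It is given by $\phi_0\le\phi\le2\pi-\phi_0$, where

$$\cos^{-2}(\phi_0/2)=\frac{3+6\chi}{3-2\chi}\le1+8\chi.$$

By Lemma 2.4, $\mathfrak g(-1/4)=-\log\cos(\phi_0/2)$. The origin lies at one third of the radius from the centre. Harnack's inequality therefore gives $\mathfrak g(0)\le2\mathfrak g(-1/4)\le\log(1+8\chi)$.

For $\deg p\le l$, apply Lemma 2.4 to $(1+\omega)^2p(\omega)$. Since $(1+8\chi)^{l+2}\le81e<225$,

$$|p(0)|\le225\max_\Gamma s|p|.$$

By separation in finite dimensions, the functional $p\mapsto p(0)/225$ lies in the convex hull of the compact set of functionals $p\mapsto e^{i\alpha}s(\omega)p(\omega)$, with $\omega\in\Gamma$ and α real. Hence there are $\omega_1,\dots,\omega_d\in\Gamma$ and nonzero $c_1,\dots,c_d\in\mathbb C$ such that

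$$p(0)=\sum_rc_rp(\omega_r)\quad(\deg p\le l),\qquad\sum_r\frac{|c_r|}{s(\omega_r)}\le225.\tag{4.2}$$

Take $X=\mathbb C^d$ with inner product $\operatorname{Re}\sum v_r\bar w_r$. Put $G=\operatorname{diag}(\omega_r)$, $u_r=|c_r|^{1/2}$ and $u_r^*=\bar c_r/|c_r|^{1/2}$. Properties (i) and (ii) follow from (4.1) and the definition of Γ. Properties (iii) and (iv) follow from (4.2) and the Cauchy–Schwarz inequality. ∎

Let $\mathcal S(\xi,L,D)$ be the class of ξ-demimetric mappings $S:H\to H$ such that $I-S$ is $L$-Lipschitz and demiclosed at the origin, and $\operatorname{dist}(0,Fix(S))\le D$. Let $\mathcal N$ be the least number of evaluations of $S$ with which some deterministic algorithm returns, for every $S$ in this class, a point $x$ with $\|x-Sx\|\le\varepsilon$.

**Theorem 4.1.** *Let $H$ be infinite-dimensional, $\xi\ge1$, $\rho=(\xi-1)/2$ and $0<\varepsilon\le10^{-7}LD$. There are absolute constants $c,C>0$ such that*

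$$\frac{c\,L^2D^2}{(1-\rho L)\varepsilon^2}\le\mathcal N\le\frac{C\,L^2D^2}{(1-\rho L)\varepsilon^2}\qquad\text{if }\rho L<1.$$

*Algorithm 3.2 attains the upper bound. If $\rho L\ge1$, then $\mathcal N=\infty$.*

*Proof.* For the upper bound, use Algorithm 3.2 with $N=1$, $\mu_0=L$, $A=B=h=0$, $J=J_1=I$ and

$$\zeta_0=\zeta_1=0,\qquad\epsilon_n=0,\qquad\gamma_n=\frac1{n+3},\qquad\delta_n=\frac12,\qquad q_n=1.$$

By (3.12) and (3.13), a residual of at most ε is observed within $O(L^2D^2/\varepsilon^2)$ iterations. Each iteration costs $O((1-\rho L)^{-1})$ evaluations.

For the lower bound, apply Lemma 4.1 with $\chi=1-\rho L$. Put

$$b=\frac1{1500},\qquad\varsigma=\frac{\varepsilon}{Lb^2},\qquad K=\Big\lfloor\frac{D^2}{2\varsigma^2}\Big\rfloor\ge1,\qquad\mathcal X=(\mathbb R\times X)^K.$$

For $x=(t_i,v_i)_{i=1}^K\in\mathcal X$, set $o_0=b$ and

$$\tilde v_i=v_i-bt_iu,\qquad o_i=\langle v_i,u^*\rangle=bt_i+\langle\tilde v_i,u^*\rangle,\qquad R_i=|o_{i-1}|+|\tilde v_i|_*.$$

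Define $F:\mathcal X\to\mathcal X$ by

$$F(x)_i=\big(15b\,P_{[-R_i,R_i]}(t_i-1),\ G\tilde v_i\big).$$

Let $z$ have all blocks equal to $(1,bu)$. Then $F(z)=0$. Properties (i) and (iii) give $\|u\|\le30$, so $\|z\|^2\le2K$.

*Step 1. $F$ is 1-Lipschitz.* Let Δ denote differences between the values at two points, and put $n_i=|\Delta\tilde v_i|_*$. By (i) and (iii),

$$\|G\Delta\tilde v_i\|^2\le\|\Delta v_i\|^2+15b\big((\Delta t_i)^2+n_i^2\big)-\tfrac13n_i^2.$$

The projection in $F(x)_i$ changes by at most $\max\{|\Delta t_i|,|\Delta R_i|\}$. With $\Delta t_0=n_0=0$, we have $|\Delta R_i|\le b|\Delta t_{i-1}|+15n_{i-1}+n_i$. Since $15b=10^{-2}$,

$$\|\Delta F\|^2\le\sum_i\Big[\|\Delta v_i\|^2+\big(10^{-2}+10^{-4}(1+3b^2)\big)(\Delta t_i)^2+\big(10^{-2}+678\cdot10^{-4}-\tfrac13\big)n_i^2\Big].$$

The right side is at most $\|\Delta x\|^2$.

*Step 2. $z\in Z_{1-\chi}(F)$.* Put $p=|t_i-1|$ and $q=|\tilde v_i|_*\le R_i$. By (ii) and (iii), the $i$th block contributes at least

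$$15b\,p\min\{p,R_i\}-15b\,pq+q^2/6$$

to $\langle F(x),x-z\rangle+(1-\chi)\|F(x)\|^2$. If $R_i\le p$, this is nonnegative because $q\le R_i$. If $R_i>p$, it is nonnegative because $15b/4\le1/6$.

*Step 3. A small residual forces $o_K\ne0$.* Suppose that $\|F(x)\|\le b^2$. Then, for every $i$,

$$|\langle\tilde v_i,u^*\rangle|\le45b^2,\qquad\min\{|t_i-1|,R_i\}\le b/15.$$

If $o_{i-1}\ge b/2$, these inequalities give $|t_i-1|\le b/15$, and hence $o_i\ge b/2$. By induction, $o_i\ge b/2$ for all $i$. If $F(x)=0$, then all $R_i$ are positive, so $t_i=1$ and $\tilde v_i=0$. Thus $z$ is the only zero of $F$.

*Step 4. A chain of subspaces.* For $1\le i\le K$ and $0\le j\le l$, consider the subspace on which all blocks after the $i$th vanish and $v_i\in\operatorname{span}_{\mathbb R}\{Gu,\dots,G^ju\}$. List these subspaces lexicographically as $E_1\subset\dots\subset E_{n^*}$, where $n^*=K(l+1)$. Put $E_0=\{0\}$ and $E_{n^*+1}=\mathcal X$.

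On the subspace indexed by $(i,j)$, property (iv) gives $o_i=0$. So all blocks of $F(x)$ after the $i$th vanish. Also $G\tilde v_i\in\operatorname{span}_{\mathbb R}\{Gu,\dots,G^{j+1}u\}$. Together with $F(0)\in E_1$, this shows that $F(E_n)\subset E_{n+1}$ for $0\le n\le n^*$. By Step 3, $\|F\|>b^2$ on $E_{n^*}$.

*Step 5. The resisting oracle.* For a linear isometry $V:\mathcal X\to H$, define

$$Sx=x-L\varsigma\,VF(V^*x/\varsigma).$$

Its fixed points are the solutions of $V^*x=\varsigma z$. Since $V^*$ has finite rank, $I-S$ is demiclosed at the origin. Steps 1–3 and $\varsigma\|z\|\le D$ show that $S\in\mathcal S(\xi,L,D)$.

Consider a deterministic algorithm with queries $x_0,\dots,x_{n^*-1}$ and output $x_{n^*}$. We construct $V$ during its run. When $x_n$ is produced, $V$ is already defined on $E_n$. Extend it by mapping $E_{n+1}\ominus E_n$ isometrically into the orthogonal complement of $VE_n\cup\{x_0,\dots,x_n\}$.

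Then $V^*x_n\in E_n$, and $Sx_n$ depends only on the restriction of $V$ to $E_{n+1}$. All answers are therefore consistent with the final $S$. By Step 4,

$$\|x_{n^*}-Sx_{n^*}\|>L\varsigma b^2=\varepsilon.$$

Hence

$$\mathcal N>K(l+1)\ge\frac{b^4L^2D^2}{32(1-\rho L)\varepsilon^2}.$$

Finally, $\mathcal S(\xi,L,D)$ increases with ξ. Letting ξ increase to $1+2/L$ in this bound proves that $\mathcal N=\infty$ when $\rho L\ge1$. ∎

## 5. Conclusions

With an explicit inner routine, the strong convergence theorem of [2] extends from $\xi<1$ to $\xi<1+2/\mu$ when $I-S_i$ is Lipschitz, μ-hypomonotone and demiclosed at the origin. In infinite dimensions, this range is exact for methods based on linear combinations. For one mapping and $\mu=L$, the cost has optimal order among deterministic algorithms, both in the accuracy and in the distance to the threshold. We do not claim optimal cost for $\mu<L$ or optimal dependence on $N$. The constants in Algorithm 3.1 are large and were chosen to simplify the proof, and we report no numerical experiments.
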